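\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\id}{\mathds{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\TTNS}{\mathsf{TTNS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\LDS}{LDS}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{An elementary proof of tight bounds for\\ testing tree tensor network states}
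\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree tensor network state (TTNS) of bond dimension $r$ is a pure state whose Schmidt-rank is at most $r$ across every edge of a given tree. Lovitz and Lowe showed that, on $n$ sites and at distance $\veps$, this property can be tested with one-sided error from $O(nr^2/\veps^2)$ copies, and that $\Omega(nr^2/(\veps^2\log n))$ copies are needed once $r\geq 2+\log n$. We give a short, self-contained proof of both bounds from linear algebra and first-moment estimates. It uses no Schur--Weyl duality, no Robinson--Schensted--Knuth correspondence, and no earlier result on rank testing. The lower bound comes out without the logarithm, so the copy complexity in this regime is $\Theta(nr^2/\veps^2)$. It holds on every tree as soon as each site has dimension at least $2r-1$.
\end{abstract}

\section{Introduction}

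How many copies of an unknown quantum state does it take to check that the state has little entanglement? This is one of the basic questions of quantum property testing~\cite{MW16}. For product states, a constant number of copies is enough at constant distance~\cite{HM13}. For bipartite states of Schmidt-rank at most $r$, the rank test of O'Donnell and Wright~\cite{OW15} uses $O(r^2/\veps^2)$ copies at trace distance $\veps$. This is optimal among tests with \emph{one-sided error}, meaning tests that never reject a state having the property~\cite{CWZ24}.

With many parties, the natural next case is that of matrix product states (MPS) of bond dimension $r$. Soleimanifar and Wright~\cite{SW22} tested these on $n$ sites with $O(nr^2/\veps^2)$ copies and proved a lower bound of $\Omega(\sqrt n/\veps^2)$. Lovitz and Lowe~\cite{LL24} extended the upper bound from paths to all trees, and matched it up to a factor $\log n$ for one-sided error and $r\geq 2+\log n$. More recently, Wang~\cite{Wan26} used moment matching and Haar-random encodings to prove a lower bound of $\Omega(nr^2/(\veps^2\log^2(nr)))$ for MPS when $\Omega(\log n)\leq r\leq\exp(O(\sqrt n/\veps))$. That bound allows two-sided error, but it loses a larger factor and does not imply the one in~\cite{LL24}.

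Both halves of the proof in~\cite{LL24} depend on the representation theory of the symmetric and unitary groups. The purpose of this paper is to show that neither needs to.

\subsection{Summary of results}

Let $G=(V,E)$ be a tree with a finite-dimensional Hilbert space $\calH_v$ at each vertex. Deleting an edge splits the vertices into two parts. We write $\TTNS(G,r)$ for the set of pure states on $\calH=\bigotimes_v\calH_v$ that have Schmidt-rank at most $r$ across each of these splits. Logarithms are natural.

\begin{theorem}[Testing trees with one-sided error]\label{thm:main}
Let $G$ be any tree on $n\geq2$ vertices.
\begin{enumerate}
\item For all $r\geq 1$, all $\veps\in(0,1]$ and all physical dimensions, $\TTNS(G,r)$ can be tested with one-sided error using $\lceil 3(n-1)(r+1)^2/\veps^2\rceil$ copies.
\item If $r\geq2+\log n$, $\veps\in(0,1/2]$ and $\dim\calH_v\geq2r-1$ for all $v$, then every successful test with one-sided error uses at least $(n-1)(r-1)^2/(90\veps^2)$ copies.
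\end{enumerate}
\end{theorem}

Section~\ref{sec:upper} proves the first item and Section~\ref{sec:lower} the second. The theorem contains \cite[Theorem~1.1]{LL24}, whose lower bound is smaller by a factor of order $\log n$ and is proved for $\veps\leq1/\sqrt6$ and $\dim\calH_v\geq(2r-1)^{\deg v}$. The same calculation gives a lower bound of $\Omega(n^{1-1/(r-1)}r^2/\veps^2)$ for every $r\geq3$ (Theorem~\ref{thm:lower}).

\subsection{Overview of techniques}

The proof in~\cite{LL24} applies Schur--Weyl duality on both sides of a cut and averages over local unitaries to reduce to weak Schur sampling. It then passes through Schur polynomials and the Robinson--Schensted--Knuth (RSK) correspondence to reach decreasing subsequences of random words. Its upper bound imports the soundness of the rank test from~\cite{OW15} and shows that the tests on different edges commute. Its lower bound adds an induction over the tree to find the distance of the hard state, and a Chernoff estimate. We replace all of this by three short arguments.

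\paragraph{An explicit eigenbasis.}
The rank test accepts with the probability that a random word has no decreasing subsequence of length $r+1$~\cite{OW15}. We prove this by writing down one eigenvector of the test for each word (Lemma~\ref{lem:words}). If the word has such a subsequence, we antisymmetrize over it. If not, we split the word into $r$ nondecreasing subsequences and symmetrize over each. One Markov inequality then gives the estimate needed for the upper bound, and one union bound gives the estimate needed for the lower bound.

\paragraph{One truncation lemma, used twice.}
Applying an operator of rank at most $r$ below each edge, from the root downwards, turns any vector into a TTNS. With spectral projections, this is the usual proof that a far state has a heavy tail of Schmidt coefficients at some edge. We observe that the rank test is itself a linear combination of tensor powers of operators of rank at most $r$, so the same lemma applies to it. It follows that, on every input, a one-sided test rejects with probability at most the sum of the rejection probabilities of the edge tests (Proposition~\ref{prop:edges}).

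\paragraph{A sum in place of a product.}
Since that bound holds for all inputs, the hard state no longer has to be a tensor product over edges. We use a superposition over edges. Different edges then occupy disjoint coordinates, so their contributions to the squared distance add.

\paragraph{Sources of the ideas.}
The proof of Lemma~\ref{lem:words} adapts to words a triangularity argument that Baik and Rains~\cite[Section~8]{BR01} gave for permutation operators. The colouring in it is Mirsky's~\cite{Mir71}. In a similar spirit, Sturmfels and Sullivant~\cite{SS06} replaced RSK by Dilworth's theorem in the study of determinantal ideals. Lemma~\ref{lem:trunc} is the standard truncation argument of~\cite[Lemma~4.123 and Theorem~11.58]{Hac19}; see also~\cite{VC06}. Its use for the upper bound follows~\cite{SW22,LL24}. So does the idea of giving each edge a flat tail of weight $\Theta(\veps^2/n)$ in the lower bound, and the first-moment count of decreasing subsequences is as in~\cite[Proposition~2.31]{OW15}. The logarithm in~\cite{LL24} is not inherent in their hard state: the union bound~\eqref{eq:union} would remove it there too.

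Lemma~\ref{lem:sound} is the $O(r^2/\delta)$ bound of~\cite{OW15} with an explicit constant. A related waiting-time argument appears in work of Bene Watts et al.~\cite{BBC26}, who grow an antisymmetric state one copy at a time; see also~\cite{BJPM26}. Their calculation offers another elementary route to an upper bound for rank testing. It concerns one particular procedure, whereas Lemma~\ref{lem:words} is an identity for the optimal test and so serves for both bounds.

\subsection{Open questions}

Lovitz and Lowe asked whether $O(\sqrt n)$ copies could be enough for one-sided testing at constant bond dimension. Theorem~\ref{thm:lower} rules this out for each fixed $r\geq4$, but it does not decide whether linearly many copies are needed. For two-sided error, a polylogarithmic gap remains between~\cite{Wan26} and the upper bound. Our argument uses perfect completeness from its first step and does not address that gap.

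\section{Preliminaries}

\subsection{Notation}

Put $m=n-1$ and $[k]=\{1,\dots,k\}$. Throughout, $N$ is the number of copies and random variables are in bold. Operators on a subsystem are extended by the identity on the rest, and all projections are orthogonal. We use the polarization identity in the following form: the symmetric subspace of $\calK^{\otimes k}$ is spanned by the vectors $\ket{u}^{\otimes k}$ with $\ket u\in\calK$ (see, e.g., \cite{Har13}).

Choose a root of $G$. Each edge separates a set of vertices from the root. Number the edges $1,\dots,m$ so that these sets $L_1,\dots,L_m$ have nondecreasing size. Any two of the sets are nested or disjoint, so
\begin{equation}\label{eq:nested}
j<i\quad\Longrightarrow\quad L_j\subseteq L_i\ \text{ or }\ L_j\cap L_i=\emptyset .
\end{equation}
Let $\calT\subseteq\calH$ be the set of vectors, of any norm, with Schmidt-rank at most $r$ across every edge.

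\subsection{Property testing with one-sided error}\label{sec:testing}

A pure state is \emph{$\veps$-far} if its trace distance from every state in $\TTNS(G,r)$ is at least $\veps$. The squared trace distance between unit vectors $\ket\psi$ and $\ket\phi$ is $1-|\langle\phi|\psi\rangle|^2=\min_{z\in\mathbb C}\norm{\ket\psi-z\ket\phi}^2$. Hence
\begin{equation}\label{eq:far}
\ket\psi\text{ is $\veps$-far}\quad\Longleftrightarrow\quad\norm{\ket\psi-\ket\phi}\geq\veps\ \text{ for all }\ket\phi\in\calT .
\end{equation}

An $N$-copy \emph{test} is an operator $0\preceq M\preceq\id$ on $\calH^{\otimes N}$, which accepts $\ket\psi$ with probability $\bra\psi^{\otimes N}M\ket\psi^{\otimes N}$. It has \emph{one-sided error} if it accepts every TTNS with certainty. As in~\cite{LL24}, such a test is \emph{successful} if it rejects every $\veps$-far state with probability at least $1/3$. Our test will achieve $2/3$.

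The best one-sided test has a well-known description~\cite{HM13,LL24}. Put
\[
\calS=\Span\{\ket\phi^{\otimes N}:\ket\phi\in\calT\},\qquad
q(\psi)=\min_{\ket w\in\calS}\norm{\ket\psi^{\otimes N}-\ket w}^2 .
\]
The projection onto $\calS$ is a one-sided test, and it rejects $\ket\psi$ with probability exactly $q(\psi)$. For any one-sided test $M$, the operator $\id-M$ is positive semidefinite with expectation zero on each $\ket\phi^{\otimes N}$, $\ket\phi\in\calT$, so it vanishes on $\calS$. Since it has norm at most one, $M$ rejects $\ket\psi$ with probability at most $q(\psi)$. Both halves of Theorem~\ref{thm:main} are therefore estimates of $q$.

\subsection{Rank test toolkit}

For a finite-dimensional Hilbert space $\calK$, let $\calV\subseteq\calK^{\otimes N}$ be the sum of the spaces $W^{\otimes N}$ over all subspaces $W\subseteq\calK$ with $\dim W\leq r$. We define the \emph{rank test} to be the projection $P$ onto $\calV$. For a word $x$ over a totally ordered alphabet, $\LDS(x)$ is the length of its longest strictly decreasing subsequence.

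\begin{lemma}\label{lem:words}
Let $\rho=\sum_a\alpha_a\ket a\bra a$ be a state on $\calK$, written in an orthonormal eigenbasis, and order the labels $a$ in any way. If $\bm x$ is a word of $N$ independent letters with distribution $\alpha$, then
\[
\Tr(P\rho^{\otimes N})=\Pr[\LDS(\bm x)\leq r].
\]
\end{lemma}

\begin{proof}
For each word $x$ of length $N$ we define a vector $\ket{v_x}$. Below, $\pi x$ is the rearrangement of $x$ by a permutation $\pi$ of the positions.

\emph{Suppose $\LDS(x)>r$.} Choose $r+1$ positions along which $x$ strictly decreases, and let $\ket{v_x}=\sum_\pi\sgn(\pi)\ket{\pi x}$, summed over the permutations of those positions. The antisymmetrizer on $r+1$ positions is self-adjoint and annihilates $W^{\otimes N}$ whenever $\dim W\leq r$, so $\ket{v_x}\in\calV^\perp$. The words $\pi x$ are distinct, and $x$ is the lexicographically \emph{last} of them.

\emph{Suppose $\LDS(x)\leq r$.} Colour each position by the length of the longest strictly decreasing subsequence ending there. This uses at most $r$ colours. If $t<t'$ and $x_t>x_{t'}$, then $t'$ gets a larger colour than $t$, so $x$ is nondecreasing along each colour class. Let $\ket{v_x}=\sum_\pi\ket{\pi x}$, summed over the permutations that preserve every class. This is a tensor product of symmetric tensors, one for each class. By polarization it is a linear combination of product vectors with at most $r$ distinct factors, so $\ket{v_x}\in\calV$. Since each class is already sorted, $x$ is the lexicographically \emph{first} of the words $\pi x$.

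Vectors with distinct last words are linearly independent, and so are vectors with distinct first words. The two families are orthogonal to each other, so all the $\ket{v_x}$ together are independent. There is one for each word, so they form a basis of $\calK^{\otimes N}$. Since $\ket{v_x}$ involves only rearrangements of $x$, it is an eigenvector of $\rho^{\otimes N}$ with eigenvalue $\alpha_{x_1}\cdots\alpha_{x_N}=\Pr[\bm x=x]$. It is fixed by $P$ if $\LDS(x)\leq r$ and annihilated by $P$ otherwise. Thus $P\rho^{\otimes N}$ is diagonal in this basis, and summing its eigenvalues gives the claim.
\end{proof}

\begin{lemma}\label{lem:span}
$P$ is a linear combination of operators $A^{\otimes N}$ with $\rank A\leq r$.
\end{lemma}

\begin{proof}
Choose finitely many subspaces $W_j$ of dimension at most $r$ with $\sum_jW_j^{\otimes N}=\calV$, and let $Q_j$ be the projection onto $W_j$. The operator $T=\sum_jQ_j^{\otimes N}$ is positive semidefinite with image $\calV$. Hence $P=f(T)$ for any polynomial $f$ that vanishes at $0$ and equals $1$ at the nonzero eigenvalues of $T$. Each power $T^k$ with $k\geq1$ is a sum of operators $(Q_{j_1}\cdots Q_{j_k})^{\otimes N}$, which have the required form.
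\end{proof}

\subsection{From trees to single edges}

\begin{lemma}[Truncation]\label{lem:trunc}
\leavevmode
\begin{enumerate}
\item[(a)] For each $i\in[m]$, let $A_i$ be an operator of rank at most $r$ on the subsystem $L_i$. Then $A_1\cdots A_m\ket\psi\in\calT$ for every $\ket\psi\in\calH$.
\item[(b)] For any projections $Q_1,\dots,Q_m$ on a Hilbert space and any vector $\ket w$,
\[
\norm{(\id-Q_1\cdots Q_m)\ket w}^2\leq\sum_{i}\norm{(\id-Q_i)\ket w}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Just after $A_i$ acts, the Schmidt-rank across edge $i$ is at most $r$. By~\eqref{eq:nested}, every operator applied afterwards acts on only one side of that edge, so it cannot raise this rank.

(b) Write $(\id-Q_1\cdots Q_m)\ket w=(\id-Q_1)\ket w+Q_1(\id-Q_2\cdots Q_m)\ket w$. The two terms are orthogonal and $\norm{Q_1}\leq1$, so the claim follows by induction on $m$.
\end{proof}

Given a pure state $\ket\psi\in\calH$, let $\rho_i$ be its reduced state on $L_i$. Let $P_i$ be the rank test on the $N$ copies of $L_i$. It rejects with probability
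\[
q_i(\psi)=\norm{(\id-P_i)\ket\psi^{\otimes N}}^2=1-\Tr(P_i\rho_i^{\otimes N}).
\]

\begin{proposition}\label{prop:edges}
Every pure state satisfies $\ \max_i q_i(\psi)\leq q(\psi)\leq\sum_i q_i(\psi)$.
\end{proposition}

\begin{proof}
A vector $\ket\phi\in\calT$ is supported on a subspace of dimension at most $r$ of the subsystem $L_i$, so $P_i$ fixes $\ket\phi^{\otimes N}$. Thus $\calS$ lies in the image of $P_i$, which gives the first inequality.

By Lemma~\ref{lem:span}, the vector $P_1\cdots P_m\ket\psi^{\otimes N}$ is a linear combination of vectors $(A_1\cdots A_m\ket\psi)^{\otimes N}$ with the $A_i$ as in Lemma~\ref{lem:trunc}(a). It therefore lies in $\calS$. By Lemma~\ref{lem:trunc}(b), its squared distance from $\ket\psi^{\otimes N}$ is at most $\sum_iq_i(\psi)$.
\end{proof}

\section{Test for TTNS}\label{sec:upper}

The test is the projection onto $\calS$. We first bound the acceptance probability at a single edge.

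\begin{lemma}\label{lem:sound}
Let $\rho$ have eigenvalues $\alpha_1\geq\alpha_2\geq\cdots$, and suppose $\delta=\sum_{a>r}\alpha_a$ is positive. Then $\Tr(P\rho^{\otimes N})\leq(r+1)^2/(N\delta)$.
\end{lemma}

\begin{proof}
Put $s=r+1$, and set $\alpha_a=0$ when $a$ exceeds the dimension. For $g\in[s]$, let $C_g$ be the set of labels congruent to $g$ modulo $s$. Since the eigenvalues are sorted,
\[
\sum_{a\in C_g}\alpha_a\ \geq\ \alpha_s+\alpha_{2s}+\cdots\ \geq\ \frac1s\sum_{a\geq s}\alpha_a\ =\ \frac\delta s .
\]
Apply Lemma~\ref{lem:words} with an order of the labels in which $C_1>C_2>\dots>C_s$. Draw independent letters from $\alpha$, waiting first for a letter in $C_1$, then for one in $C_2$, and so on up to $C_s$. Each wait has mean at most $s/\delta$, so the total time $\bm\tau$ has mean at most $s^2/\delta$. If $\bm\tau\leq N$, the first $N$ letters contain a strictly decreasing subsequence of length $r+1$. By Markov's inequality,
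\[
\Tr(P\rho^{\otimes N})\leq\Pr[\bm\tau>N]\leq\frac{s^2}{N\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
Let $\ket\psi$ be $\veps$-far. Let $Q_i$ project onto the top $r$ eigenvectors of $\rho_i$ (all of them, if there are fewer), and let $\delta_i=\norm{(\id-Q_i)\ket\psi}^2$ be the sum of the remaining eigenvalues. By~\eqref{eq:far} and both parts of Lemma~\ref{lem:trunc},
\[
\veps^2\leq\norm{\ket\psi-Q_1\cdots Q_m\ket\psi}^2\leq\sum_i\delta_i .
\]
So $\delta_i\geq\veps^2/m$ for some $i$. For $N\geq3m(r+1)^2/\veps^2$, Proposition~\ref{prop:edges} and Lemma~\ref{lem:sound} give $q(\psi)\geq q_i(\psi)\geq2/3$.
\end{proof}

\section{Lower bound for testing TTNS}\label{sec:lower}

Throughout this section, $r\geq3$, $\veps\in(0,1/2]$ and $\dim\calH_v\geq2r-1$ for all $v$.

\subsection{Hard instance}

Put $d=2r-2$, and give each site an orthonormal basis that begins $\ket0,\ket1,\dots,\ket d$. For $a,b\in[d]$, let $\ket{i;a,b}$ be the basis string with $a$ at the endpoint of edge $i$ inside $L_i$, with $b$ at the other endpoint, and with $0$ at every other site. These $md^2$ strings are distinct. The hard instance is the unit vector
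\begin{equation}\label{eq:hard}
\ket\psi=\sqrt{1-4\veps^2}\,\ket{0\cdots0}+c\sum_{i=1}^m\sum_{a=1}^d\ket{i;a,a},
\qquad c=\frac{2\veps}{\sqrt{md}} .
\end{equation}

\begin{lemma}\label{lem:hard}
The state~\eqref{eq:hard} is $\veps$-far. Each of its reduced states $\rho_i$ has $d$ eigenvalues equal to $c^2$ and at most two further nonzero eigenvalues.
\end{lemma}

\begin{proof}
Let $\ket\phi\in\calT$. The $d\times d$ matrix $B_i=(\langle i;a,b|\phi\rangle)_{a,b}$ is a submatrix of the coefficient matrix of $\ket\phi$ across edge $i$, so it has rank at most $r$. On its kernel, which has dimension at least $d-r$, the matrix $c\id-B_i$ acts as multiplication by $c$. Its squared Frobenius norm is therefore at least $c^2(d-r)$. Keeping only the coordinates $\ket{i;a,b}$ of $\ket\psi-\ket\phi$, we get
\[
\norm{\ket\psi-\ket\phi}^2\geq\sum_i\norm{c\id-B_i}_{\mathrm F}^2\geq mc^2(d-r)=2\veps^2\,\frac{r-2}{r-1}\geq\veps^2 .
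\]
By~\eqref{eq:far}, the state is $\veps$-far.

Every edge other than $i$ has both endpoints on the same side of edge $i$. Across edge $i$ we can therefore write
\[
\ket\psi=\ket\xi\otimes\ket{0\cdots0}+\ket{0\cdots0}\otimes\ket\eta+c\sum_{a=1}^d\ket{i;a,a},
\]
where $\ket\xi$ and $\ket\eta$ are combinations of strings with zero or two nonzero letters. Each $\ket{i;a,a}$ has exactly one nonzero letter on each side. So the last sum is orthogonal, on each side separately, to the first two terms. It contributes $d$ Schmidt coefficients equal to $c$, and the first two terms contribute at most two more.
\end{proof}

\subsection{Proof of the lower bound}

\begin{theorem}\label{thm:lower}
Let $r\geq3$, $\veps\in(0,1/2]$ and $\dim\calH_v\geq2r-1$ for all $v$. Every successful $N$-copy test for $\TTNS(G,r)$ with one-sided error has
\[
N\geq\frac{m(r-1)^2}{4\ee^2\veps^2}\,(3m)^{-1/(r-1)},\qquad\text{where }m=n-1 .
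\]
\end{theorem}

\begin{proof}
Let $\ket\psi$ be the state~\eqref{eq:hard} and put $k=r-1$. By Lemma~\ref{lem:words}, $q_i(\psi)$ is the probability that a word of $N$ letters drawn from the spectrum of $\rho_i$ has a strictly decreasing subsequence of length $r+1$. The letters of such a subsequence are distinct. By Lemma~\ref{lem:hard}, at least $k$ of them are among the $d$ letters of probability $c^2$. Take a union bound over sets of $k$ positions and sets of $k$ such letters, placed in decreasing order. Using $k!\geq(k/\ee)^k$, this gives
\begin{equation}\label{eq:union}
q_i(\psi)\leq\binom Nk\binom dk c^{2k}\leq\frac{(Ndc^2)^k}{(k!)^2}\leq\left(\frac{4\ee^2\veps^2N}{mk^2}\right)^{k}.
\end{equation}
The state is $\veps$-far, so a successful test rejects it with probability at least $1/3$. By Section~\ref{sec:testing} and Proposition~\ref{prop:edges},
\[
\frac13\leq q(\psi)\leq\sum_iq_i(\psi)\leq m\left(\frac{4\ee^2\veps^2N}{mk^2}\right)^{k}.
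\]
Solving for $N$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 2]
The integer $r\geq2+\log n$ is at least $3$, and $3^{r-1}\geq3\cdot3^{\log n}\geq3n>3m$. So the last factor in Theorem~\ref{thm:lower} is at least $1/3$. Since $12\ee^2<90$, we obtain $N\geq(n-1)(r-1)^2/(90\veps^2)$.
\end{proof}

\end{document}
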